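# Voted Stochastic Subgradient Training of Structural SVMs Is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural support vector machine (SVM) can be trained with a maximization oracle alone, but its solution is not Bayes consistent. We show that the trajectory of the stochastic subgradient method contains the information that the solution lacks. With small regularization, the method becomes the structured perceptron. We prove that over one pass with a universal kernel such as the Gaussian, the average of the labels predicted by its iterates converges to the true conditional marginals. Voting over the iterates is therefore Bayes consistent. The input distribution is arbitrary, and it suffices that the non-zero conditional probabilities are bounded below. Resampling a fixed fraction of the labels enforces this condition and gives universal consistency. For multiclass SVMs we recover the conditional probabilities for every regularization parameter $\lambda=O(1/n)$. We also obtain polynomial rates for smooth problems.

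## 1 Introduction

Structural SVMs (Taskar et al., 2003; Tsochantaridis et al., 2005) are widely applicable because training them only requires finding a highest-scoring label. Lacoste-Julien et al. (2013) showed that a block-coordinate Frank-Wolfe method solves the training problem with one such oracle call per iteration, with a duality gap guarantee. The statistical picture is less satisfactory. With three or more labels, the exact solution need not approach the Bayes predictor, however rich the features are (Zhang, 2004; Liu, 2007; Nowak-Vila et al., 2022). The known remedies replace the objective, and many also need a stronger oracle (see Table 1).

The experiments of Lacoste-Julien et al. (2013, Section 6 and Appendix F) suggest another possibility. Averaged stochastic subgradient iterates sometimes had the best test error while having the worst objective value. Those authors suggested implicit model averaging as the cause and left the question open.

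In this paper we determine the limit of model averaging, meaning the averaging of predictions, along the subgradient trajectory. When $\lambda$ is small and the labels are noisy, the prediction at a fixed test input keeps changing. We prove that the frequencies with which its parts appear converge to their true conditional probabilities. This has several consequences:

- The voted kernel perceptron of Freund & Schapire (1999), and its structured version (Collins, 2002), are *Bayes consistent* on noisy data. No step-size, regularization or bandwidth has to be varied with the sample size.
- *Conditional marginals* are estimated using only the maximization oracle, with no noise added to the scores.
- Objective value and test error can *separate completely*. The hinge loss of the iterates can diverge while their vote approaches the Bayes risk.

It is elementary that the averaged predictions match the data on every fixed feature (Gelfand et al., 2010). This is only weak convergence, and it does not control the risk of the vote. Our main contribution is to upgrade it to strong convergence. The usual argument, which shows that the iterates approach the minimizer of a calibrated loss, is unavailable: the iterates do not converge, and the perceptron loss is minimized by zero.

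## 2 Structural Support Vector Machines

Let $(x,y)$ be a random pair with values in $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a Polish space and $\mathcal Y$ is finite. We write $P_X$ for the law of $x$ and $p(y|x)$ for the conditional probabilities.

Labels are described by an injective map $e:\mathcal Y\to\mathbb R^m$, such as the indicator vector of the parts of a sequence or matching. We scale it so that $|e(y)-e(y')|\le1$, where $|\cdot|$ is the Euclidean norm. Inputs are described by a continuous kernel $k$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $H$. The joint feature map is $\phi(x,y)=k(x,\cdot)\,e(y)$. A parameter $w\in\mathcal H:=H^m$ is thus a function $\mathcal X\to\mathbb R^m$, and $|w(x)|\le\|w\|$.

Given a task loss $L\ge0$ with $L(y,y)=0$, and independent examples $(x_t,y_t)_{t=0}^{n-1}$, the structural SVM solves
$$
\min_{w\in\mathcal H}\ \frac\lambda2\|w\|^2+\frac1n\sum_{t=0}^{n-1}\max_{y'\in\mathcal Y}\big[L(y_t,y')+\langle w(x_t),e(y')-e(y_t)\rangle\big]. \tag{1}
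$$
The *maximization oracle* solves the inner problem. Ties are always broken by a fixed order on $\mathcal Y$.

**Conditional Marginals.** Let $\mathcal M:=\operatorname{conv}e(\mathcal Y)$ and $\mu(x):=\mathbb E[e(y)\mid x]\in\mathcal M$. We call a loss *decomposable* if $L(y,y')=\langle e(y),a(y')\rangle+b(y')$ for some functions $a$ and $b$. Examples are the Hamming loss with part indicators, and every loss when $e$ is one-hot. For such a loss, $\mu$ determines the Bayes predictor.

**Assumptions.** The first assumption concerns the kernel.

**Assumption 1.** $H$ is dense in $L^2(P_X)$. Up to a null set, $\mathcal X$ splits into countably many Borel cells, each of which is a single point or is *diffuse*. A cell is diffuse if, for almost every $x$ in it, every level set of $k(x,\cdot)$ meets the cell in a null set.

For the Gaussian, Laplace and Matérn kernels on $\mathbb R^D$, this holds for **every** $P_X$ (Lemma A.1).

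For the second assumption, let $S(x):=\{y:p(y|x)>0\}$. Let $F(x)$ be the smallest face of $\mathcal M$ containing $\mu(x)$. It is also the smallest face containing $e(S(x))$. Let $V(x)$ be the linear space parallel to $F(x)$.

**Assumption 2.** There is $c>0$ such that, for almost every $x$, we have $\mu(x)+v\in\mathcal M$ for all $v\in V(x)$ with $|v|\le c$.

This holds whenever the non-zero values of $p(y|x)$ are bounded away from zero (Lemma A.1). It covers noise-free labels and conditional random fields with bounded potentials. No continuity of $p$ is needed.

## 3 The Stochastic Subgradient Algorithm

Consider one pass of the stochastic subgradient method on (1), with $w^{(0)}=0$ and the Pegasos step-size $1/(\lambda(t+1))$ (Shalev-Shwartz et al., 2011). In the variables $f_t:=\lambda t\,w^{(t)}$, it is Algorithm 1. Here $\beta_t:=\lambda\max\{t,1\}$, and
$$
y_t^*(x,y):=\operatorname*{argmax}_{y'}\ \beta_tL(y,y')+\langle f_t(x),e(y')\rangle,
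\qquad
h_t(x):=\operatorname*{argmax}_{y'}\ \langle f_t(x),e(y')\rangle
$$
are the loss-augmented and the plain decoder. We also allow $\lambda=0$, which gives exactly the structured kernel perceptron.

> **Algorithm 1: Voted Stochastic Subgradient Method**
>
> Let $f_0:=0$. For $t=0,\dots,n-1$:
>
> - Call the oracle and let $v_t:=e(y_t^*(x_t,y_t))-e(y_t)$.
> - Update $f_{t+1}:=f_t-k(x_t,\cdot)\,v_t$.
>
> At a test input $x$, return
> $$\hat\mu_n(x):=\frac1n\sum_{t<n}e(h_t(x)),\qquad \hat h_n(x)\in\operatorname*{argmin}_{y'}\frac1n\sum_{t<n}L(h_t(x),y').$$

For the zero-one loss, $\hat h_n$ is a plurality vote. For the Hamming loss, it is computed by one more call to the decoder.

**Weak and Strong Moment Matching.** Define the *residual*
$$
r_t(x):=\sum_yp(y|x)\,e(y_t^*(x,y))-\mu(x).
$$
The updates telescope, so the average residual becomes orthogonal to each fixed function (Lemma A.2). A bounded function can have this property and still be large everywhere, by oscillating rapidly. The standard bound $\mathbb E\|f_t\|^2=O(t)$ does not prevent this, since it lets the decision regions oscillate on exactly the scales that telescoping leaves uncontrolled.

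## 4 Consistency of Voting for Structural SVMs

Our main theorem rules out such oscillations (proof in Appendix B). Expectations are over the training sample and an independent test input $x$. The parameter $\lambda=\lambda_n$ may depend on $n$.

**Theorem 1.** *Under Assumptions 1 and 2, if $\sup_n n\lambda_n<\infty$, then*
$$
\mathbb E\,\Big|\frac1n\sum_{t<n}r_t(x)\Big|\longrightarrow0 .
$$

The proof has three steps. First, an energy argument shows that no energy is left to sustain a slowly varying oscillation. Second, convexity shows that any remaining oscillation can only affect how ties are broken. Third, the random inputs make the relevant ties negligible.

**Small Regularization.** For the perceptron, the average residual equals $\hat\mu_n-\mu$. This leads to the following result (proof in Appendix C).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that either*

*(a) $\lambda=0$; or*

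*(b) $\lambda_n>0$, $n\lambda_n\to0$, $P_X$ has no atoms, and almost surely $S(x)$ contains every label $y$ with $e(y)\in F(x)$.*

*Then $\mathbb E|\hat\mu_n(x)-\mu(x)|\to0$. For every decomposable loss, the expected risk of $\hat h_n$ converges to the Bayes risk.*

*In case (b), if the label is not almost surely determined by the input, the expected test hinge loss of $w^{(t)}$, averaged over $t<n$, tends to infinity.*

The last condition in (b) is automatic for one-hot $e$, and also when all labels have positive probability.

**Removing the Condition on the Labels.** Fix $\delta\in(0,1)$, and replace each training label independently with probability $\delta$ by a uniformly random label. The modified distribution satisfies Assumption 2. Its marginals are $(1-\delta)\mu+\delta\mu_0$, where $\mu_0$ is the average of $e(y)$ over $\mathcal Y$. Theorem 2(a) therefore gives:

**Corollary (universal consistency).** *Run the perceptron on the modified labels, with a Gaussian kernel of any fixed bandwidth. For every distribution on $\mathbb R^D\times\mathcal Y$, the estimate $(\hat\mu_n-\delta\mu_0)/(1-\delta)$ converges in mean to $\mu$. The plug-in predictor is Bayes consistent for every decomposable loss.*

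**Regularization of Order $1/n$.** For the common choice $\lambda\approx1/n$, loss augmentation does not vanish and plain votes can be biased. In the multiclass case this can be corrected. Define the stochastic matrix
$$
Q_x(y,y'):=\frac1n\sum_{t<n}\mathbf 1\{y_t^*(x,y)=y'\},
$$
which can be computed at a test input without knowing its label.

**Theorem 3.** *Let $e$ be one-hot up to scale and let $L$ be the zero-one loss. Then $Q_x$ has a unique stationary distribution $\hat p_n(\cdot|x)$. Under the hypotheses of Theorem 1, $\mathbb E\|\hat p_n(\cdot|x)-p(\cdot|x)\|_1\to0$.*

The proof is in Appendix C.

## 5 Convergence Rates for Smooth Problems

With smoothness, a more direct argument gives a rate (proof in Appendix D). It shows that the decision regions stay regular on average, however long the algorithm runs.

**Theorem 4.** *Let $\mathcal X=\mathbb R^D/\mathbb Z^D$, $\lambda=0$ and $k(x,x')=\kappa(x-x')$. Suppose that for some $0<\nu\le1$ and $\alpha>\nu$:*

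- *$\kappa(0)-\kappa(u)=O(|u|^{2\nu})$, and the Fourier coefficients satisfy $\hat\kappa(\omega)\ge c_0(1+|\omega|)^{-2\alpha}$ with $c_0>0$;*
- *$\kappa(u)$ has a bounded density when $u$ is uniformly distributed;*
- *$(x,y)$ has a strictly positive density $q(x,y)$ that is Hölder of order $2\nu$ in $x$.*

*Then $\mathbb E|\hat\mu_n(x)-\mu(x)|=O(n^{-\nu/(2\alpha)})$. The same bound holds for the excess risk of $\hat h_n$ under any decomposable loss.*

The kernel $\kappa(u)=e^{-\|u\|_1}$ on $[-\frac12,\frac12]^D$ qualifies with $\nu=\frac12$ and $\alpha=D$. Adding a small multiple of the periodized Euclidean Laplace kernel, and rescaling, lowers $\alpha$ to $(D+1)/2$. The density condition is preserved, because the sum still decreases in $|u_1|$ with slope bounded away from zero. This gives the rate $n^{-1/(2D+2)}$ for Lipschitz $q$. We do not claim that these exponents are optimal.

## 6 Examples

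We compare the vote with three other possible outputs of training.

**The Exact Solution.** Take a single input, three labels, the zero-one loss, and probabilities that are a permutation of $(0.4,0.3,0.3)$, in the spirit of Liu (2007). With probability tending to one, all empirical frequencies are below $\frac12$. Let $z_1\ge z_2$ be the two highest scores, and let $\hat p_1$ be the frequency of the top label. The empirical hinge loss is at least $1+(1-2\hat p_1)(z_1-z_2)\ge1$, and it equals $1$ at $w=0$.

So the solution of (1) is $w=0$ for *every* $\lambda>0$, and it does not identify the best label. Theorem 3 recovers all three probabilities from the iterates.

**A Single Iterate.** Suppose that $L$ is affine in the embedding of each argument, as the Hamming loss is. By Theorem 2, the risk of a uniformly chosen iterate converges to $\mathbb E L(y,y')$, where $y$ and $y'$ are independent draws from $p(\cdot|x)$. This is the nearest-neighbor limit of Cover & Hart (1967). Voting lowers it to the Bayes risk.

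**Averaged Weights.** Take $\lambda=0$, a single input and labels $\{0,1\}$, with ties broken towards $0$. The perceptron moves between $0$ and a fixed positive multiple of $e(1)-e(0)$, and it always predicts the previous label. The vote follows the empirical frequencies. The averaged weight vector eventually predicts $1$, however small its positive probability is. Thus averaging weights cannot replace averaging predictions in Theorem 2.

## 7 Related Work

**Table 1.** Statistical guarantees for structured prediction methods.

| Method | Training oracle | Guarantee |
|---|---|---|
| Exact structural SVM | maximization | inconsistent in general |
| Voted perceptron (Freund & Schapire, 1999; Collins, 2002) | maximization | margin-based error bound |
| Conditional herding (Gelfand et al., 2010) | maximization | feature moments match |
| Least squares (Ciliberto et al., 2016) | none | universally consistent |
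| Conditional random field (Nowak-Vila et al., 2019) | expectation | consistent surrogate |
| Projection loss (Blondel, 2019) | projection | consistent surrogate |
| Max-min margin (Nowak-Vila et al., 2020) | max-min | consistent surrogate |
| This paper: voted subgradient method | maximization | marginals converge (Theorem 2) |

The closest earlier work is that of Gelfand et al. (2010). They connected the voted perceptron to herding (Welling, 2009) and showed that its predictions match empirical feature moments. The view of the iterates as samples is theirs. Related guarantees appear in defensive forecasting (Vovk et al., 2005) and gradient equilibrium (Angelopoulos et al., 2025). These results control correlations with test functions, whereas Theorem 1 controls the norm of the residual. The classical perceptron bounds do not yield the Bayes risk on noisy data. To our knowledge, consistency of the voted kernel perceptron had not been established.

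Berthet et al. (2020) obtain a smooth loss from a maximization oracle by adding noise of a chosen law to the scores. In our setting the noise comes from the algorithm itself, and its law is unknown and depends on the iterates. Dieuleveut & Bach (2016) analyze large-step kernel methods for least squares, where the dynamics are linear. Other recent work designs new consistent surrogates (Mohri & Zhong, 2026).

Our proofs adapt three classical ideas. Lemma B.1 is a fluctuation-dissipation inequality, in the spirit of Harada & Sasa (2005) and Yaida (2019). Appendix B.4 uses the monotonicity method of Minty (1962). Appendix D uses difference quotients, as in elliptic regularity theory.

## 8 Discussion

A stochastic solver for the structural SVM can be statistically better than the solution it is designed to compute. Its fluctuations keep the objective high, but they also encode the conditional marginals.

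Our results concern one pass over the data and averages of predictions. They therefore do not fully explain the multi-pass, weight-averaged experiments of Lacoste-Julien et al. (2013). Assumption 2 excludes marginals that come arbitrarily close to a face without lying on it. Whether the unmodified perceptron is consistent in that case remains open, as do the optimal rates.

---

# Supplementary Material

**Outline.** Appendix A verifies the assumptions in standard cases and collects basic estimates. Appendix B proves Theorem 1. Appendix C derives Theorems 2 and 3, and Appendix D proves Theorem 4.

## A The Assumptions and Basic Estimates

**Lemma A.1.** *(a) Let $k$ be a kernel on $\mathbb R^D$ that is a strictly decreasing function of $|x-x'|$ and whose spectral measure has full support. Then Assumption 1 holds for every $P_X$.*

*(b) If $p(y|x)\in\{0\}\cup[c_1,1]$ for some $c_1>0$, then Assumption 2 holds.*

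*Proof.* (a) Suppose $b\in L^2(P_X)$ is orthogonal to $H$. Then $\iint k(x,x')b(x)b(x')\,dP_X\,dP_X=0$. By Bochner's representation, the Fourier transform of $b\,dP_X$ vanishes, so $b=0$.

We construct the cells by increasing dimension $j=0,\dots,D$. At stage $j$, assume that the remaining measure gives no mass to any affine subspace of dimension below $j$. Distinct $j$-dimensional affine subspaces then intersect in null sets, so only countably many have positive remaining mass. Make their remaining parts into cells and remove them. Stage $0$ produces single points.

Consider a cell in a subspace $E$ of dimension $j\ge1$. Two distinct spheres with centers in $E$ meet $E$ in sets whose intersection lies in a proper affine subspace of $E$. Hence only countably many such spheres have positive mass in the cell. Their centers form a null set, so the cell is diffuse.

(b) Let $\bar e$ be the barycenter of $e(S(x))$. It lies in the relative interior of $F(x)$. The point $\mu(x)$ is a convex combination of $\bar e$, with weight at least $c_1$, and a point of $F(x)$. There are finitely many possible sets $S(x)$, so one constant $c$ works for all of them. ∎

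**Notation.** Fix $\Gamma\ge\sup_n n\lambda_n$, and let $B:=\Gamma\max L$ and $C_0:=1+2B$. We continue the algorithm beyond step $n$ with fresh examples and $\beta_t=\beta_{n-1}$. For negative $t$, we reuse $f_0$ and $y_0^*$.

Put $v_t(x,y):=e(y_t^*(x,y))-e(y)$ and $g_t:=k(x_t,\cdot)v_t$. Then $f_{t+1}=f_t-g_t$, $\|g_t\|\le1$ and $|r_t|\le1$.

For $b\in L^2(P_X;\mathbb R^m)$, let $Kb:=\int k(x,\cdot)b(x)\,dP_X(x)$, so that $\langle u,Kb\rangle=\int\langle u,b\rangle\,dP_X$ for $u\in\mathcal H$. The vectors
$$
N_t:=g_t-Kr_t
$$
are martingale differences with $\|N_t\|\le2$. For every fixed positive semidefinite operator $A$, they satisfy $\mathbb E\langle N_t,AN_t\rangle\le\mathbb E\langle g_t,Ag_t\rangle$.

Let $\sigma(z):=\max_y\langle z,e(y)\rangle$, and let $\Pi(x)$ be the orthogonal projection onto $V(x)$. Define the expected perceptron loss
$$
\ell_t:=\mathbb E\big[\sigma(f_t(x))-\langle f_t(x),\mu(x)\rangle\big].
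$$
Assumption 2 gives
$$
\ell_t\ge c\,\mathbb E|\Pi(x)f_t(x)|. \tag{2}
$$
Since $0\le\beta_tL\le B$, the definition of $y_t^*$ gives
$$
\langle f_t(x),r_t(x)\rangle\ge\sigma(f_t(x))-\langle f_t(x),\mu(x)\rangle-B\ge-B. \tag{3}
$$
A *uniform time* is an index $t$ drawn uniformly from $\{0,\dots,n-1\}$, independently of everything else.

**Lemma A.2.** *Under the hypotheses of Theorem 1:*

*(a) $\mathbb E\|f_T\|^2+2\sum_{t<T}\ell_t\le C_0T$ for every $T$.*

*(b) For a uniform time $t$ and any $s\ge0$, we have $\mathbb E\|f_{t+s}-f_t\|^2\le2C_0s$.*

*(c) For every $b\in L^2(P_X;\mathbb R^m)$, we have $\mathbb E\big|\int\langle b,\frac1n\sum_{t<n}r_t\rangle\,dP_X\big|\to0$.*

*(d) For a uniform time $t$, the probability that $v_t(x,y)\notin V(x)$ for some $y\in S(x)$ tends to zero.*

*Parts (a) and (b) do not use Assumption 1.*

*Proof.* (a) Expand $\|f_t-g_t\|^2$, take expectations, use (3), and sum over $t$.

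(b) Fix $t$ and $j\ge0$. Since $r_{t+j}(x)+\mu(x)\in\mathcal M$, we have $\mathbb E\langle f_t,g_{t+j}\rangle\le\ell_t$. By (3), $\mathbb E\langle f_{t+j},g_{t+j}\rangle\ge-B$. Each step therefore increases $\mathbb E\|f_{t+j}-f_t\|^2$ by at most $C_0+2\ell_t$. Average over $t$ and use (a).

(c) We have
$$
K\Big(\frac1n\sum_{t<n}r_t\Big)=-\frac1n\Big(f_n+\sum_{t<n}N_t\Big), \tag{4}
$$
and the expected squared norm of the right side is $O(1/n)$. This proves the claim for $b\in\mathcal H$. The general case follows by density, since $|r_t|\le1$.

(d) Faces of a polytope are exposed. So there is a vector $b(x)$, depending only on $S(x)$, with the following property for $y\in S(x)$: the number $\langle b(x),e(y')-e(y)\rangle$ is zero if $e(y')\in F(x)$, and is at least one otherwise. By (c),
$$
\mathbb E\sum_yp(y|x)\,\mathbf 1\{v_t(x,y)\notin V(x)\}\to0 .
$$
The claim follows because $\mathbb P(0<p(y|x)<\eta)\to0$ as $\eta\to0$, for each label $y$. ∎

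## B Proof of Theorem 1

Throughout this appendix, $t$ is a uniform time. Shifting it by a fixed $s$ changes its law by at most $|s|/n$ in total variation.

### B.1 A Fluctuation-Dissipation Inequality

For a window length $\tau$, write $\bar f_t:=\frac1\tau\sum_{s=0}^{\tau-1}f_{t+s}$. Define $\bar g_t$, $\bar r_t$ and $\bar N_t$ in the same way. Lemma A.2(b) and orthogonality of martingale differences give
$$
\mathbb E\|\bar g_t\|^2\le\frac{2C_0}\tau,\qquad \mathbb E\|\bar N_t\|^2\le\frac1\tau. \tag{5}
$$

**Lemma B.1.** $\displaystyle\limsup_{\tau\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\langle\bar f_t(x),\bar r_t(x)\rangle\le0$.

*Proof.* The window averages obey $\bar f_{t+1}=\bar f_t-\bar g_t$, and $\|\bar f_0\|\le\tau$. Telescoping their squared norms and using (5) gives
$$
\mathbb E\langle\bar f_t,\bar g_t\rangle\le\frac{\tau^2}{2n}+\frac{C_0}\tau .
$$
Put $\Delta:=\bar f_t-f_t$. Since $\bar g_t=K\bar r_t+\bar N_t$ and $\mathbb E\langle f_t,\bar N_t\rangle=0$, we get
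$$
\mathbb E\langle\bar f_t(x),\bar r_t(x)\rangle\le\frac{\tau^2}{2n}+\frac{C_0}\tau+\big|\mathbb E\langle\Delta,\bar N_t\rangle\big|. \tag{6}
$$
We know that $\|\Delta\|\le\tau$ and $\mathbb E\|\Delta\|^2\le2C_0\tau$. Cauchy-Schwarz alone bounds the last term of (6) by a constant. To show that it vanishes, we split it along a finite-dimensional subspace.

*Choice of the subspace.* Let $\mathcal H_0$ be the linear space of all $Kb$ with $b$ bounded and $b(x)\in V(x)$. Every $u\perp\mathcal H_0$ satisfies $\Pi(x)u(x)=0$ almost everywhere. The space $\mathcal H$ is separable, so we can apply this to a countable dense subset of $\mathcal H_0^\perp$. It follows that, for almost every $x$, all vectors $k(x,\cdot)v$ with $v\in V(x)$ lie in the closure of $\mathcal H_0$.

Fix $\delta>0$. By dominated convergence, there are orthonormal $u_1,\dots,u_J\in\mathcal H_0$ such that the projection $Q$ onto their orthogonal complement satisfies
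$$
\mathbb E\sup_{v\in V(x),\,|v|\le1}\|Q\,k(x,\cdot)v\|^2\le\delta .
$$

*The complement.* By Lemma A.2(d), $\limsup_n\mathbb E\|Qg_{t+s}\|^2\le\delta$ for each $s\ge0$. Hence $\limsup_n\mathbb E\|Q\bar N_t\|^2\le\delta/\tau$, and
$$
\limsup_n\big|\mathbb E\langle Q\Delta,Q\bar N_t\rangle\big|\le\sqrt{2C_0\delta}.
$$

*The subspace.* Write $u_j=Kb_j$. By (2) and Lemma A.2(a),
$$
\mathbb E|\langle u_j,f_{t+s}\rangle|\le\|b_j\|_\infty C_0/c\qquad(0\le s\le n).
$$
Thus $\mathbb E|\langle u_j,\Delta\rangle|\le C_j$ for a constant $C_j$ that is independent of $n$ and of $\tau\le n$. By Azuma's inequality, $|\langle u_j,\bar N_t\rangle|>\tau^{-1/4}$ has probability at most $2e^{-\sqrt\tau/8}$. Therefore
$$
\mathbb E\big|\langle u_j,\Delta\rangle\langle u_j,\bar N_t\rangle\big|\le C_j\tau^{-1/4}+4\tau e^{-\sqrt\tau/8}.
$$

In (6), let $n\to\infty$, then $\tau\to\infty$, and then $\delta\to0$. ∎

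### B.2 The Stationary Limit

We now observe the algorithm at the test input, around a uniform time. Record

- $\xi:=(x,\ p(\cdot|x),\ S(x),\ \text{the index of the cell of }x)$ and $\beta:=\beta_t$;
- the projected scores $z_s:=\Pi(x)f_{t+s}(x)$, for $s\in\mathbb Z$;
- the maps $Y_s:=y^*_{t+s}(x,\cdot):\mathcal Y\to\mathcal Y$, for $s\in\mathbb Z$.

The record takes values in a countable product of Polish spaces, where sets, indices and maps carry the discrete topology. The law of $\xi$ is fixed, $\beta\in[0,\Gamma]$, and $\mathbb E|z_s|\le C_0/c$ for $|s|\le n$. So the laws of the record are tight, and every subsequence of $n$ has a further subsequence along which they converge weakly.

Fix such a limit $\mathbb P_\infty$. It is invariant under the shift $s\mapsto s+1$, which leaves $\xi$ and $\beta$ fixed, because $|\beta_{t+1}-\beta_t|\le\Gamma/n$.

Let $\mathcal Y(x):=\{y':e(y')\in F(x)\}$, and put
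$$
\rho_s:=\sum_yp(y|x)\big(e(Y_s(y))-e(y)\big).
$$
Before the limit, $\rho_s=r_{t+s}(x)$. Write $\bar z_\tau$ and $\bar\rho_\tau$ for the averages over $0\le s<\tau$.

By Fatou's lemma, $\mathbb E_\infty|z_0|<\infty$. The ergodic theorem then gives shift-invariant limits
$$
\bar z_\tau\to Z,\qquad\bar\rho_\tau\to R,
$$
almost surely and in $L^1$. Our goal is to show that $R=0$ on the diffuse cells.

Let $\mathcal G$ be the $\sigma$-field generated by $\xi$, $\beta$ and all *increments* $z_{s+1}-z_s$, $s\in\mathbb Z$. The shift maps $\mathcal G$ onto itself.

**Lemma B.2.** *The following hold under $\mathbb P_\infty$.*

*(a) Almost surely, for all $y\in S(x)$, the label $Y_s(y)$ belongs to $\mathcal Y(x)$ and maximizes $\beta L(y,\cdot)+\langle z_s,e(\cdot)\rangle$ over $\mathcal Y(x)$.*

*(b) $\mathbb E_\infty\langle Z,R\rangle\le0$.*

*(c) $\mathbb E_\infty[R\mid\mathcal G]=0$.*

*Proof.* (a) Membership follows from Lemma A.2(d). Differences of labels in $\mathcal Y(x)$ lie in $V(x)$, so $f_{t+s}(x)$ and $z_s$ give them the same score differences. The optimality inequalities pass to the limit because $|\beta_{t+s}-\beta_t|\le\Gamma|s|/n$.

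(b) Before the limit, (3) and $|\bar f_t(x)-f_{t+s}(x)|\le\tau$ give
$$
\langle\bar f_t(x),\bar r_t(x)\rangle\ge-(B+\tau).
$$
Let $O$ be the event that $Y_s(y)\in\mathcal Y(x)$ for all $y\in S(x)$ and $0\le s<\tau$. Its probability tends to one. On $O$ we have $\bar r_t(x)\in V(x)$, so the inner product above equals $\langle\bar z_\tau,\bar\rho_\tau\rangle$. Hence
$$
\mathbb E\big[\mathbf 1_O\langle\bar z_\tau,\bar\rho_\tau\rangle\big]\le\mathbb E\langle\bar f_t(x),\bar r_t(x)\rangle+(B+\tau)\,\mathbb P(O^c).
$$
The integrand on the left is a continuous function of the record, and it is at least $-(B+\tau)$ almost surely. Fatou's lemma for weak convergence and Lemma B.1 give $\limsup_\tau\mathbb E_\infty\langle\bar z_\tau,\bar\rho_\tau\rangle\le0$. The claim follows since $\bar z_\tau\to Z$ in $L^1$, while $\bar\rho_\tau\to R$ almost surely and boundedly.

(c) Let $W$ be a bounded continuous $\mathbb R^m$-valued function of $\xi$, $\beta$ and the increments with $|s|\le J$. We may ignore the event $t<J$. Before the limit, the increments are $-k(x_{t+s},x)\Pi(x)v_{t+s}$. So $W=W_\theta(x)$, where
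$$
\theta:=\big(\beta_t,(x_{t+s},v_{t+s})_{|s|\le J}\big).
$$
The laws of $\theta$ are tight. The map $\theta\mapsto W_\theta\in L^2(P_X;\mathbb R^m)$ is continuous, by dominated convergence.

Fix $\delta>0$. By compactness and density, there is a finite set $\mathcal U\subset\mathcal H$, independent of $n$ and $\tau$, such that with probability at least $1-\delta$ the function $W_\theta$ is within $L^2$-distance $\delta$ of $\mathcal U$. For $u\in\mathcal U$, (5) gives
$$
\mathbb E\Big|\int\langle u,\bar r_t\rangle\,dP_X\Big|=\mathbb E|\langle u,\bar g_t-\bar N_t\rangle|\le\|u\|\,\frac{\sqrt{2C_0}+1}{\sqrt\tau}.
$$
Summing over $\mathcal U$ and passing to the limit in $n$, we obtain
$$
|\mathbb E_\infty\langle W,\bar\rho_\tau\rangle|\le\delta(1+\|W\|_\infty)+\frac{\sqrt{2C_0}+1}{\sqrt\tau}\sum_{u\in\mathcal U}\|u\| .
$$
Let $\tau\to\infty$ and then $\delta\to0$. This gives $\mathbb E_\infty\langle W,R\rangle=0$. Such functions $W$ are dense in $L^1(\mathcal G)$, which proves (c). ∎

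### B.3 Ties

The next lemma shows that, on diffuse cells, the set of maximizers determines which of them is returned.

**Lemma B.3.** *Let $U$ be a shift-invariant random vector and put $\hat z_s:=z_s-U$. Let $\mathcal A(y)$ be the set of maximizers of $\beta L(y,\cdot)+\langle\hat z_0,e(\cdot)\rangle$ over $\mathcal Y(x)$. Suppose that $\mathbb P_\infty$-almost surely, $Y_0(y)\in\mathcal A(y)$ for all $y\in S(x)$.*

*Then, almost surely on the diffuse cells and for all $y\in S(x)$, the point $e(Y_0(y))$ is the orthogonal projection of $e(y)$ onto the affine hull of $e(\mathcal A(y))$.*

*Proof.* Fix a diffuse cell $\mathcal C$, a label $y$, a vector $d=e(y')-e(y'')$, and $\tau\ge1$. We first show that
$$
\mathbb E_\infty\Big[p(y|x)\,\mathbf 1\big\{x\in\mathcal C,\ d\in V(x),\ \langle e(Y_0(y))-e(y),d\rangle\ne0,\ \langle z_0-z_{-\tau},d\rangle=0\big\}\Big]\le\frac1\tau. \tag{7}
$$
We work before the limit, with the last condition replaced by $|\langle z_0-z_{-\tau},d\rangle|<\eta$. We may assume that $t\ge\tau$. Call step $j$ *active* if $x_j\in\mathcal C$ and $\langle v_j,d\rangle\ne0$. There are two cases.

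*None of the steps $t-\tau,\dots,t-1$ is active.* This event depends only on the past, and $(x_t,y_t)$ is a fresh example. So its contribution is at most the probability that step $t$ is active and the preceding $\tau$ steps are not. Such steps are more than $\tau$ apart, so the contribution is at most $1/\tau+1/n$.

*One of these steps is active.* For $d\in V(x)$,
$$
\langle z_0-z_{-\tau},d\rangle=-\sum_{s=1}^\tau c_s\,k(x_{t-s},x),\qquad c_s:=\langle v_{t-s},d\rangle .
$$
The coefficients lie in a fixed finite set, and $c_s\ne0$ for some $s$ with $x_{t-s}\in\mathcal C$. Let $\Lambda$ be the smallest absolute value of this sum over *all* coefficient vectors with these two properties, with $\Lambda=\infty$ if there is none.

For a fixed coefficient vector and such an index $s$, condition on $x$ and on all inputs except $x_{t-s}$. Since the cell is diffuse, the sum is almost surely non-zero when $x$ and $x_{t-s}$ lie in $\mathcal C$. Thus $\Lambda>0$ almost surely on $\{x\in\mathcal C\}$. The law of $(x,\Lambda)$ does not depend on $n$. So this case contributes at most $\mathbb P(x\in\mathcal C,\Lambda<\eta)$, which tends to zero with $\eta$.

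The relaxed integrand is lower semicontinuous, so the bound passes to $\mathbb P_\infty$. Letting $\eta\to0$ proves (7).

Now fix an integer $i\ge1$ and a real number $b$, and consider the events
$$
E_s:=\big\{x\in\mathcal C,\ d\in V(x),\ p(y|x)\ge1/i,\ \langle e(Y_s(y))-e(y),d\rangle\ne0,\ \langle\hat z_s,d\rangle=\beta b\big\}.
$$
They form a stationary sequence. On $E_0\cap E_{-\tau}$ we have $\langle z_0-z_{-\tau},d\rangle=0$, so (7) gives $\mathbb P_\infty(E_0\cap E_{-\tau})\le i/\tau$. Therefore
$$
\mathbb P_\infty(E_0)^2\le\mathbb E_\infty\Big(\frac1T\sum_{s=0}^{T-1}\mathbf 1_{E_s}\Big)^2\longrightarrow0\qquad(T\to\infty).
$$

Discard these null events for all $\mathcal C,i,y,y',y''$, taking $b=L(y,y'')-L(y,y')$. There are countably many of them. Outside them, let $y\in S(x)$, $y'=Y_0(y)$ and $y''\in\mathcal A(y)$. The two labels are tied, so $\langle\hat z_0,d\rangle=\beta b$. This forces
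$$
\langle e(y')-e(y),\ e(y')-e(y'')\rangle=0 .
$$
Since this holds for every $y''\in\mathcal A(y)$, the point $e(y')$ is the stated projection. ∎

### B.4 Conclusion of the Proof

Put $U:=Z-\mathbb E_\infty[Z\mid\mathcal G]$. This is the part of the scores that cannot be read from their increments. It is shift-invariant, because $Z$ is shift-invariant and the shift preserves $\mathcal G$.

The vector $z_0-Z=\lim_\tau(z_0-\bar z_\tau)$ is $\mathcal G$-measurable. Hence
$$
\hat z_0:=z_0-U=\mathbb E_\infty[z_0\mid\mathcal G].
$$
By invariance of $U$, then Lemma B.2(c), and then Lemma B.2(b),
$$
\mathbb E_\infty\langle U,\rho_0\rangle=\mathbb E_\infty\langle U,R\rangle=\mathbb E_\infty\langle Z,R\rangle\le0. \tag{8}
$$

Consider the convex Lipschitz function
$$
\Psi(z):=\sum_yp(y|x)\max_{y'\in\mathcal Y(x)}\big[\beta L(y,y')+\langle z,e(y')-e(y)\rangle\big].
$$
Its coefficients are $\mathcal G$-measurable. The conditional Jensen inequality gives $\mathbb E_\infty\Psi(\hat z_0)\le\mathbb E_\infty\Psi(z_0)$. Together with (8), this yields
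$$
\mathbb E_\infty\big[\Psi(\hat z_0)-\Psi(z_0)-\langle\rho_0,\hat z_0-z_0\rangle\big]\le0 .
$$
By Lemma B.2(a), the integrand equals
$$
\sum_yp(y|x)\Big(\max_{y'\in\mathcal Y(x)}\big[\beta L(y,y')+\langle\hat z_0,e(y')\rangle\big]-\beta L(y,Y_0(y))-\langle\hat z_0,e(Y_0(y))\rangle\Big).
$$
Every term is non-negative, so every term vanishes almost surely. This is the hypothesis of Lemma B.3.

Let $G\in\mathcal G$ be the event that $x$ lies in a diffuse cell. By Lemma B.3, $\rho_0\mathbf 1_G$ is almost surely a function of $(\xi,\beta,\hat z_0)$, so it is $\mathcal G$-measurable. By shifting, the same is true of every $\rho_s\mathbf 1_G$, and hence of $R\mathbf 1_G$. Lemma B.2(c) now gives $R\mathbf 1_G=0$.

The average of the residuals over $n$ steps differs from the average of their window averages by at most $2\tau/n$. So along our subsequence, for every $\tau$,
$$
\limsup_n\ \mathbb E\Big[\mathbf 1_G\,\Big|\frac1n\sum_{j<n}r_j(x)\Big|\Big]\le\mathbb E_\infty\big[\mathbf 1_G|\bar\rho_\tau|\big].
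$$
The right side tends to zero as $\tau\to\infty$. Every subsequence has such a further subsequence, so the contribution of the diffuse cells tends to zero.

For a cell that is a single point, apply Lemma A.2(c) to its indicator times each coordinate vector. There are countably many such cells and the residuals are bounded, so their total contribution also tends to zero. This proves Theorem 1. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

In case (a), $r_t=e(h_t)-\mu$, so convergence of $\hat\mu_n$ is exactly Theorem 1.

For case (b), we first note that
$$
y_t^*(x,y)=y\quad\Longrightarrow\quad h_t(x)=y. \tag{9}
$$
Indeed, $L\ge0$ and $L(y,y)=0$, so $y$ maximizes the plain score. Any other plain maximizer also maximizes the augmented score, and so comes after $y$ in the tie-breaking order. In particular, $Y_0$ has at most one fixed point, both before and after passing to the limit.

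Take any limit $\mathbb P_\infty$ as in Appendix B.2. Now $\beta=0$, almost every input lies in a diffuse cell, and $\mathcal Y(x)=S(x)$. By Lemma B.2(a), we can apply Lemma B.3 with $U=0$. The set $\mathcal A$ of maximizers does not depend on $y$, and by the projection property each of its elements is a fixed point of $Y_0$. So $\mathcal A$ is a single label, and $Y_0$ is constant on $S(x)$ with a value in $S(x)$.

This last event depends only on discrete coordinates. Its probability before the limit therefore tends to one. On this event, (9) gives $r_t(x)=e(h_t(x))-\mu(x)$. Theorem 1 now yields $\mathbb E|\hat\mu_n(x)-\mu(x)|\to0$.

For a decomposable loss, the conditional risk of a label $y'$ is $\langle\mu(x),a(y')\rangle+b(y')$. The vote minimizes the same expression with $\hat\mu_n$ in place of $\mu$. Its expected excess risk is thus at most
$$
2\max_{y'}|a(y')|\cdot\mathbb E|\hat\mu_n(x)-\mu(x)|. \tag{10}
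$$
The same bound applies to the plug-in predictor of the Corollary.

Finally, suppose in case (b) that $|S(x)|\ge2$ with positive probability. Since $\mathcal A$ is a single label, $z_0\ne0$ on this event, so $\mathbb E_\infty|z_0|>0$ for every limit. By (2) and Fatou's lemma, $\liminf_n\frac1n\sum_{t<n}\ell_t>0$. The expected test hinge loss of $w^{(t)}$ is at least $\ell_t/(n\lambda_n)$, so its average diverges. ∎

### C.2 Proof of Theorem 3

For the zero-one loss, $y_t^*(x,y)=h_t(x)$ whenever $y\ne h_t(x)$. Let $y^\circ$ be a most frequent value of $h_t(x)$ over $t<n$. Then $Q_x(y,y^\circ)\ge1/|\mathcal Y|$ for all $y\ne y^\circ$.

Every entry in column $y^\circ$ of $Q':=(I+Q_x)/2$ is thus at least $1/(2|\mathcal Y|)$. So $Q'$ contracts the $\ell_1$ distance between distributions by the factor $1-1/(2|\mathcal Y|)$. This proves that the stationary distribution is unique. Writing $p=p(\cdot|x)$, it also gives
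$$
\|p-\hat p_n\|_1\le2|\mathcal Y|\,\|p-pQ'\|_1=|\mathcal Y|\,\|p-pQ_x\|_1 .
$$
Up to the scale of $e$, the vector $pQ_x-p$ is the average residual. Theorem 1 completes the proof. ∎

## D Proof of Theorem 4

Here $C$ denotes constants that do not depend on $n$, $u$ or $N$, and integrals are with respect to Lebesgue measure. Put
$$
q(x):=\sum_yq(x,y),\qquad b(x):=\sum_yq(x,y)e(y).
$$
Both $q(x)$ and $p(y|x)$ are bounded above and away from zero. Thus Assumption 2 holds, and $V(x)$ is the span of all label differences, which contains $f_t(x)$. By (2) and Lemma A.2(a),
$$
\frac1n\sum_{t<n}\mathbb E\int|f_t|\le C. \tag{11}
$$

**Step 1: Difference quotients.** For a shift $u$, let
$$
A_uf(x):=f(x)-\tfrac12\big(f(x+u)+f(x-u)\big).
$$
This operator is positive semidefinite on $\mathcal H$, with Fourier multiplier $1-\cos(2\pi\omega\cdot u)$. It satisfies $\langle g_t,A_ug_t\rangle\le\kappa(0)-\kappa(u)\le C|u|^{2\nu}$.

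Define the cost of using the label predicted at $x$ for the scores at $x+u$:
$$
D_t(u):=\mathbb E\int\big[\sigma(f_t(x+u))-\langle f_t(x+u),e(h_t(x))\rangle\big]\,q(x)\,dx\ \ge0 .
$$
Using $\langle f_t,e(h_t)\rangle=\sigma(f_t)$ and changing variables, we obtain
$$
\mathbb E\langle A_uf_t,g_t\rangle=\frac{D_t(u)+D_t(-u)}2+\mathbb E\int\big[\sigma(f_t)\,A_uq-\langle f_t,A_ub\rangle\big].
$$
The Hölder condition gives $|A_uq|+|A_ub|\le C|u|^{2\nu}$. Telescoping $\langle f_t,A_uf_t\rangle$ and using (11) yields
$$
\frac1n\mathbb E\langle f_n,A_uf_n\rangle+\frac1n\sum_{t<n}D_t(u)\le C|u|^{2\nu}. \tag{12}
$$

**Step 2: Near-ties are rare.** Fix $x$ and $d=e(y')-e(y'')\ne0$. Let $\pi_t:=\mathbb P(|\langle f_t(x),d\rangle|\le\eta)$.

Whatever the prediction at $x_t$ is, at least one of the labels $y'$ and $y''$ gives $\langle v_t,d\rangle\ne0$. So given the past, the event $\langle v_t,d\rangle=0$ has probability at most $1-c_1$, where $c_1:=\inf p(y|x)>0$.

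Otherwise $\langle f_t(x),d\rangle$ changes by $-c'\kappa(x-x_t)$, for one of finitely many non-zero numbers $c'$. By the bounded density of $\kappa$ and a union bound over $c'$, the new value lies in $[-\eta,\eta]$ with probability at most $C\eta$. Thus $\pi_{t+1}\le(1-c_1)\pi_t+C\eta$, and
$$
\frac1n\sum_{t<n}\pi_t\le C\Big(\eta+\frac1n\Big).
$$

If $h_t(x+u)\ne h_t(x)$, then either two scores at $x+u$ are within $\eta$, or the bracket in $D_t(u)$ exceeds $\eta$. Taking $\eta=|u|^\nu$ and using (12), we get
$$
\frac1n\sum_{t<n}\mathbb E\int\mathbf 1\{h_t(x+u)\ne h_t(x)\}\,dx\le C\Big(|u|^\nu+\frac1n\Big).
$$
Consequently $\zeta:=q\hat\mu_n-b=q\,(\hat\mu_n-\mu)$ satisfies
$$
\mathbb E\|\zeta(\cdot+u)-\zeta\|_{L^1}\le C\Big(|u|^\nu+\frac1n\Big). \tag{13}
$$

**Step 3: Low frequencies.** By (4), $\kappa*\zeta=-(f_n+\sum_{t<n}N_t)/n$. This gives $\mathbb E|\hat\zeta(0)|^2\le C/n$. Combined with (12) and $\mathbb E\langle N_t,A_uN_t\rangle\le C|u|^{2\nu}$, it also gives
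$$
\mathbb E\sum_\omega\hat\kappa(\omega)\big(1-\cos(2\pi\omega\cdot u)\big)|\hat\zeta(\omega)|^2\le\frac{C|u|^{2\nu}}n .
$$
For $N\ge2$, average $u$ over $[-1/N,1/N]^D$. When $\|\omega\|_\infty\ge N/2$, the averaged cosine is at most $1/\pi$. So the shell $N/2\le\|\omega\|_\infty\le N$ contributes at most $CN^{2\alpha-2\nu}/n$ to $\mathbb E\sum_\omega|\hat\zeta(\omega)|^2$. Summing over dyadic shells,
$$
\mathbb E\sum_{\|\omega\|_\infty\le N}|\hat\zeta(\omega)|^2\le\frac{CN^{2\alpha-2\nu}}n. \tag{14}
$$

**Step 4: Conclusion.** Let $J_N$ be a product Jackson kernel. It is a non-negative trigonometric polynomial of degree at most $N$ in each variable, with $\int J_N=1$ and $\int|u|J_N(u)\,du\le C/N$. By (13) and (14),
$$
\mathbb E\|\zeta\|_{L^1}\le\mathbb E\|\zeta-J_N*\zeta\|_{L^1}+\mathbb E\|J_N*\zeta\|_{L^2}\le C\Big(N^{-\nu}+\frac1n+\frac{N^{\alpha-\nu}}{\sqrt n}\Big).
$$
The left side equals $\mathbb E|\hat\mu_n(x)-\mu(x)|$. Choosing $N$ of order $n^{1/(2\alpha)}$ gives the stated rate, and (10) gives the bound on the excess risk. ∎
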